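\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tphi}{\tilde{\phi}}

\title{A Short Proof of the Euler Error Bound for\\ One-Sided Lipschitz Sampled Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the bound of Le Co\"ent, De Vuyst, Chamoin and Fribourg on the error of the \emph{forward Euler method} for \emph{one-sided Lipschitz} vector fields. Their three error formulas are instances of one Taylor remainder of the exponential, and in that form the bound follows by completing one square. Like the original proof, ours needs the exact trajectory and the Euler segment to stay in the sets on which the constants are computed. Two examples show that the bound can fail otherwise. The same formula shows that the error radius is always strictly convex in time, so the convexity test of their control synthesis method can be removed.
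\end{abstract}

\section{Introduction}

Le Co\"ent, De Vuyst, Chamoin and Fribourg \cite{LDCF} synthesize guaranteed controllers for \emph{sampled switched systems} by propagating balls. In mode $j$, the center of a ball follows the Euler segment $\tx^0+tf_j(\tx^0)$, while its radius evolves from $\delta$ to an explicit value $\delta_j(t)$. Their main result \cite[Theorem~1]{LDCF} says that an exact solution starting in the initial ball remains in the moving ball.

The radius is given by three formulas, according to the sign of the \emph{one-sided Lipschitz} (OSL) constant $\lambda_j$. The original proof differentiates the squared error and applies the Cauchy--Schwarz inequality, then Young's inequality with a parameter. For each sign of $\lambda_j$, it chooses this parameter as a function of time and integrates the resulting differential inequality. To deduce safety between sampling times, the method also tests numerically that $\delta_j$ is convex.

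Here we start from the radius instead. All three formulas can be written
\[
\delta_j(t)^2=\delta^2e^{\mu t}+\frac{C_j^2}{a}\int_0^t s^2e^{\mu(t-s)}\,ds,
\qquad \mu=2\lambda_j+a,
\]
for a constant $a>0$, where $C_j$ is the constant recalled in \eqref{eq:C}. This expression dictates the proof: weight the squared error by $e^{-\mu s}$ and complete a square. The estimate takes one displayed line, in which the sign of $\lambda_j$ plays no role, and it holds for every $a>0$ (Theorem~\ref{th:main}). The same expression shows that the convexity test always succeeds (Proposition~\ref{prop:convex}). Finding sufficient conditions for this was left as future work in \cite[Section~6]{LDCF}.

We obtain exactly the radius of \cite{LDCF}, with no smallness condition on the step. We make one hypothesis explicit: the two curves being compared must stay where the Lipschitz and OSL inequalities are assumed. The statement in \cite{LDCF} omits this hypothesis, but its proof relies on it, and the statement is false without it.

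\medskip\noindent
\textbf{Plan.} Section~\ref{sec:rw} reviews earlier work. Section~\ref{sec:osl} proves the error bound and the convexity of the radius. Section~\ref{sec:appl} derives the synthesis results without a convexity hypothesis. Section~\ref{sec:ex} gives three examples and compares the proofs, and Section~\ref{sec:fr} concludes.

\section{Related work}\label{sec:rw}

The closest work is \cite{LDCF}. We take from it the use of the squared error, the splitting of the derivative of the error into an OSL term and a \emph{defect}, and the bound on that defect. None of its results is assumed. The three formulas are quoted in later work such as \cite{LF19,JFA20}, and their convexity is still a hypothesis in \cite[Theorem~1]{LF19}. Both papers call a mode admissible when its Euler point lies in the safety set, in agreement with our hypothesis (H2) below.

In numerical analysis, error bounds based on one-sided constants go back to Dahlquist \cite{Dahlquist} and Lozinskii. See \cite[Section~I.10]{HNW} for a textbook account, and \cite{DF98} for Euler's method applied to OSL differential inclusions. In control theory, such bounds appear as the incremental input-to-state stability of contracting systems \cite{DJB}. The arguments of \cite{HNW,DJB} estimate a Dini derivative of the norm of the error. They lead to a sharper radius and, after a further comparison, to a second proof of the theorem (see Section~\ref{ss:compare}).

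Our two tools are standard. The exponential weight is the integrating factor behind Gr\"onwall's lemma, and completing a square is the usual way to obtain $L^2$-gain estimates (see, e.g., \cite{Khalil}). We have not seen the single formula for $\delta_j$, or its unconditional convexity, in earlier work.

\section{Euler's error under OSL conditions}\label{sec:osl}

\subsection{Switched systems and hypotheses}

We keep the setting of \cite{LDCF}. The system is $\dot x(t)=f_{\sigma(t)}(x(t))$ in $\R^n$, where the rule $\sigma$ takes values in a finite set $U$ of modes and changes only at multiples of a period $\tau>0$. The state is continuous at switching times. The norm is Euclidean, and $B(x,r)$ is the closed ball of center $x$ and radius $r$. We assume:
\begin{itemize}
\item[(H0)] Each $f_j:\R^n\to\R^n$ is locally Lipschitz.
\end{itemize}
The solution of $\dot x=f_j(x)$, $x(0)=x^0$, is written $\phi_j(t;x^0)$. As in \cite{LDCF}, it is supposed to exist on $[0,\tau]$.

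Fix a compact convex \emph{safety set} $S$, and a compact set $T$ containing $\phi_j(t;x^0)$ for all $j\in U$, $t\in[0,\tau]$ and $x^0\in S$. In particular $S\subseteq T$. Let $L_j>0$ satisfy
\begin{equation}\label{eq:L}
\|f_j(y)-f_j(x)\|\le L_j\|y-x\|\qquad(x,y\in S),
\end{equation}
and put
\begin{equation}\label{eq:C}
C_j=L_j\sup_{x\in S}\|f_j(x)\|.
\end{equation}
The OSL hypothesis is:
\begin{itemize}
\item[(H1)] Each mode $j$ has a constant $\lambda_j\in\R$ with
\[
\langle f_j(y)-f_j(x),\,y-x\rangle\le\lambda_j\|y-x\|^2\qquad(x,y\in T).
\]
\end{itemize}

\subsection{The Euler approximation and its error}

For $\tx^0\in S$, the Euler approximation is $\tphi_j(t;\tx^0)=\tx^0+tf_j(\tx^0)$.

\begin{definition}[\cite{LDCF}]\label{def:delta}
For $\delta>0$ and $t\in[0,\tau]$, the radius $\delta_j(t)\ge0$ is given by
\[
\delta_j(t)^2=
\begin{cases}
\delta^2e^{\lambda_jt}+\dfrac{C_j^2}{\lambda_j^2}\Bigl(t^2+\dfrac{2t}{\lambda_j}+\dfrac{2}{\lambda_j^2}(1-e^{\lambda_jt})\Bigr)&\text{if }\lambda_j<0,\\[3mm]
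\delta^2e^{t}+C_j^2\bigl(-t^2-2t+2(e^t-1)\bigr)&\text{if }\lambda_j=0,\\[2mm]
\delta^2e^{3\lambda_jt}+\dfrac{C_j^2}{3\lambda_j^2}\Bigl(-t^2-\dfrac{2t}{3\lambda_j}+\dfrac{2}{9\lambda_j^2}(e^{3\lambda_jt}-1)\Bigr)&\text{if }\lambda_j>0.
\end{cases}
\]
\end{definition}

With $j$ and $\delta$ fixed, and for any $a>0$, put $\mu=2\lambda_j+a$ and define $r_a(t)>0$ by
\begin{equation}\label{eq:r}
r_a(t)^2=\delta^2e^{\mu t}+\frac{C_j^2}{a}\int_0^t s^2e^{\mu(t-s)}\,ds .
\end{equation}

\begin{lemma}\label{lem:taylor}
We have $\delta_j=r_a$, where $a=|\lambda_j|$ if $\lambda_j\ne0$ and $a=1$ if $\lambda_j=0$.
\end{lemma}

\begin{proof}
Taylor's formula with integral remainder reads
$e^{\mu t}=1+\mu t+\frac{\mu^2t^2}{2}+\frac{\mu^3}{2}\int_0^ts^2e^{\mu(t-s)}ds$.
So, for $\mu\neq0$,
\[
r_a(t)^2=\delta^2e^{\mu t}+\frac{C_j^2}{a\mu}\Bigl(-t^2-\frac{2t}{\mu}+\frac{2}{\mu^2}(e^{\mu t}-1)\Bigr).
\]
Definition~\ref{def:delta} lists this expression for $(a,\mu)=(-\lambda_j,\lambda_j)$, $(1,1)$ and $(\lambda_j,3\lambda_j)$.
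\end{proof}

\begin{theorem}\label{th:main}
Assume (H0) and (H1). Let $j\in U$, $\tx^0\in S$, $\delta>0$, $x^0\in B(\tx^0,\delta)$ and $t\in[0,\tau]$ satisfy
\begin{itemize}
\item[\textup{(H2)}] $\phi_j(s;x^0)\in T$ and $\tphi_j(s;\tx^0)\in S$ for all $s\in[0,t]$.
\end{itemize}
Then $\|\phi_j(t;x^0)-\tphi_j(t;\tx^0)\|\le r_a(t)$ for every $a>0$. In particular,
\[
\phi_j(t;x^0)\in B\bigl(\tphi_j(t;\tx^0),\delta_j(t)\bigr).
\]
\end{theorem}

\begin{proof}
For $s\in[0,t]$, write $x=\phi_j(s;x^0)$ and $\tx=\tphi_j(s;\tx^0)$. The error $z=x-\tx$ satisfies $\dot z=f_j(x)-f_j(\tx)+d$, where $d=f_j(\tx)-f_j(\tx^0)$ is the defect. As $\tx,\tx^0\in S$, we have $\|d\|\le L_js\|f_j(\tx^0)\|\le C_js$. As $x,\tx\in T$, hypothesis (H1) gives the first inequality in
\[
e^{\mu s}\frac{d}{ds}\bigl(e^{-\mu s}\|z\|^2\bigr)
=2\langle\dot z,z\rangle-\mu\|z\|^2
\le 2\langle d,z\rangle-a\|z\|^2
=\frac{\|d\|^2-\|d-az\|^2}{a}
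\le\frac{C_j^2s^2}{a}.
\]
Multiply by $e^{\mu(t-s)}$ and integrate over $[0,t]$. Since $\|z(0)\|\le\delta$, we get $\|z(t)\|^2\le r_a(t)^2$. The last assertion follows from Lemma~\ref{lem:taylor}.
\end{proof}

\begin{remark}\label{rem:H2}
By the definition of $T$ and the convexity of $S$, hypothesis (H2) holds as soon as $x^0\in S$ and $\tphi_j(t;\tx^0)\in S$. The proof in \cite{LDCF} takes $x^0\in S$ and applies \eqref{eq:L} to the running Euler point, so it relies on both conditions. We use (H2) only to apply \eqref{eq:L} and (H1). If these two inequalities hold on all of $\R^n$, the same proof needs no (H2), and covers every $x^0\in B(\tx^0,\delta)$ and $t\in[0,\tau]$.
\end{remark}

The proof of the error bound is now complete. Formula \eqref{eq:r} also settles the convexity question.

\begin{proposition}\label{prop:convex}
For all $\delta>0$, $\lambda_j\in\R$ and $C_j\ge0$, we have $\frac{d^2}{dt^2}\delta_j(t)>0$ on $[0,\tau]$. Moreover, $r_a$ is convex for every $a>0$.
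\end{proposition}

\begin{proof}
Put $K=C_j^2/a$ and $u=r_a^2=\delta^2e^{\mu t}+K\int_0^t(t-s)^2e^{\mu s}ds$. Then
\[
\dot u=\mu\delta^2e^{\mu t}+2K\int_0^t(t-s)e^{\mu s}ds,\qquad
\ddot u=\mu^2\delta^2e^{\mu t}+2K\int_0^te^{\mu s}ds .
\]
Hence, for every real $y$,
\[
uy^2+2\dot uy+2\ddot u
=\delta^2e^{\mu t}\bigl((y+\mu)^2+\mu^2\bigr)+K\int_0^t\bigl((t-s)y+2\bigr)^2e^{\mu s}ds
\ \ge\ \mu^2\delta^2e^{\mu t}.
\]
At $y=-\dot u/u$, the left side equals $2\ddot u-\dot u^2/u=4r_a\ddot r_a$. Thus $\ddot r_a\ge0$, with strict inequality when $\mu\ne0$. In each case of Lemma~\ref{lem:taylor} we have $\mu\neq0$.
\end{proof}

\begin{corollary}\label{cor:step}
Assume (H0) and (H1). Let $j\in U$ and $\delta>0$, and suppose that the balls $B_0=B(\tx^0,\delta)$ and $B_1=B(\tphi_j(\tau;\tx^0),\delta_j(\tau))$ lie in $S$. Then, for all $x^0\in B_0$ and $t\in[0,\tau]$,
\[
\phi_j(t;x^0)\in B\bigl(\tphi_j(t;\tx^0),\delta_j(t)\bigr)\subseteq S .
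\]
\end{corollary}

\begin{proof}
Hypothesis (H2) holds by Remark~\ref{rem:H2}, so Theorem~\ref{th:main} gives the membership. The center of the ball is affine in $t$, and its radius is convex by Proposition~\ref{prop:convex}. The ball is therefore contained in $(1-t/\tau)B_0+(t/\tau)B_1$, which lies in the convex set $S$.
\end{proof}

\section{Application to control synthesis}\label{sec:appl}

A \emph{pattern} is a sequence $\pi=j_1\cdots j_k$ of $k\ge1$ modes, each applied during one period. We write $\phi_\pi(t;x^0)$ for the resulting trajectory. From a ball $B_\pi^0=B(\tx^0,\delta)$, we define balls $B_\pi^\ell=B(\tx^\ell,\delta^{(\ell)})$ for $1\le\ell\le k$. Their centers are
\[
\tx^\ell=\tx^{\ell-1}+\tau f_{j_\ell}(\tx^{\ell-1}).
\]
The radius $\delta^{(\ell)}$ is the value $\delta_{j_\ell}(\tau)$ computed from the initial radius $\delta^{(\ell-1)}$, with $\delta^{(0)}=\delta>0$. All these radii are positive.

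\begin{theorem}\label{th:pattern}
Assume (H0) and (H1), and suppose that $B_\pi^\ell\subseteq S$ for $0\le\ell\le k$. Then every $x^0\in B_\pi^0$ satisfies $\phi_\pi(\ell\tau;x^0)\in B_\pi^\ell$ for $0\le\ell\le k$, and $\phi_\pi(t;x^0)\in S$ for $0\le t\le k\tau$.
\end{theorem}

\begin{proof}
Suppose that the state is in $B_\pi^{\ell-1}$ at time $(\ell-1)\tau$. By Corollary~\ref{cor:step}, it stays in $S$ during the next period and ends in $B_\pi^\ell$. Induction on $\ell$ concludes.
\end{proof}

This is \cite[Theorem~2]{LDCF} without its convexity hypothesis. The inclusion for $\ell=0$ is not listed there, but it is the case $t=0$ of the conclusion and so cannot be omitted.

\begin{corollary}\label{cor:control}
Assume (H0) and (H1). Let $R\subseteq S$ be covered by balls $B(\tx_i,\delta)\subseteq S$, $1\le i\le m$. Suppose that each of them has a pattern $\pi_i$, of length $k_i$, whose successive balls lie in $S$ and whose last ball lies in $R$. Then, from every point of $R$, some switching rule keeps the state in $S$ for all $t\ge0$ and brings it back to $R$ at intervals of at most $\tau\max_ik_i$.
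\end{corollary}

\begin{proof}
Choose a ball containing the current state and apply its pattern. By Theorem~\ref{th:pattern}, the state stays in $S$ and ends in $R$, where we start again. Each round lasts at least $\tau$, so the rule is defined for all time.
\end{proof}

\section{Examples and comparison}\label{sec:ex}

The first two examples have $n=1$ and a single mode, whose index we omit from $f$, $L$, $C$ and $\lambda$. They show that neither half of (H2) can be deleted. The third illustrates the free parameter $a$.

\subsection{An Euler segment leaving $S$}

Let $f(x)=\min(1-x/10,\;2-x)$, $S=[-1,1]$ and $\tau=4$. Solutions starting in $S$ increase and stay below the equilibrium $2$, so we may take $T=[-1,4]$. On $S$ we have $f(x)=1-x/10$, and the best constants are $L=0.1$, $C=0.11$ and $\lambda=-0.1$.

Take $x^0=\tx^0=0$ and $\delta=1$. At $t=4$ the Euler point is $4$, so the error exceeds $2$. However, Lemma~\ref{lem:taylor} with $a=0.1$ and $\mu=-0.1$ gives
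\[
\delta_j(4)^2\le 1+\frac{0.11^2}{0.1}\cdot\frac{4^3}{3}<3.6<2^2 .
\]

\subsection{A trajectory outside $T$}

Let $f(x)=\max(0,x-1)$ and $S=T=[-1,1]$, with $\lambda=C=0$. Take $\tx^0=0$ and $x^0=\delta=2$. The Euler point stays at $0$, and the exact solution is $1+e^t$. For every $t>0$, this exceeds $\delta_j(t)=2e^{t/2}$.

\subsection{A nearly vanishing OSL constant}

If $C_j>0$ and $t>0$ are fixed, \eqref{eq:r} shows that the choice $a=|\lambda_j|$ makes the radius unbounded as $\lambda_j\to0$. The polynomial example of \cite{LDCF} reports $\lambda_3=-1.1992\times10^{-8}$ and $C_3=204.50$, with step $h=0.0075$. For these values, $C_3^2h^3/3\approx5.881\times10^{-3}$, and Definition~\ref{def:delta} gives $\delta_3(h)>700$. With $a=1$, we get instead
\[
r_1(h)^2\le1.008\,\delta^2+0.006 .
\]
Since every $r_a$ is convex, Corollary~\ref{cor:step} and Section~\ref{sec:appl} hold with $r_a$ in place of $\delta_j$, by the same proofs.

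\subsection{Analysis and comparison of proofs}\label{ss:compare}

Besides the original proof, the only other route we know goes through the classical estimate mentioned in Section~\ref{sec:rw}. In our notation, one first shows $D^+\|z\|\le\lambda_j\|z\|+C_js$. A Dini derivative, or an equivalent device, is needed because $\|z\|$ may fail to be differentiable where $z=0$. A comparison lemma then gives
\[
\|z(t)\|\le\rho(t):=\delta e^{\lambda_jt}+C_j\int_0^ts\,e^{\lambda_j(t-s)}ds .
\]
It remains to show $\rho\le\delta_j$. The shortest way we know combines Lemma~\ref{lem:taylor} with the Cauchy--Schwarz inequality in $\R\times L^2(0,t)$:
\[
\rho(t)^2\le\Bigl(e^{-at}+a\int_0^te^{-a(t-s)}ds\Bigr)\,r_a(t)^2=r_a(t)^2 .
\]
This route yields a better radius, but it takes more steps to reach Theorem~\ref{th:main}. Table~\ref{tab} lists what each proof uses beyond the common bound $\|d\|\le C_js$.

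\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Proof of \cite{LDCF} & Classical route & This paper\\
\hline
Differential inequalities integrated & three & one, nonsmooth & one\\
Auxiliary inequalities & Cauchy--Schwarz, Young & Cauchy--Schwarz twice & one square\\
Time-dependent parameters & three & none & none\\
Degenerate situations & $t=0$, $C_j=0$ & $z=0$ & none\\
Link with Definition~\ref{def:delta} & three integrals & Lemma~\ref{lem:taylor} & Lemma~\ref{lem:taylor}\\
\hline
\end{tabular}
\caption{Steps used by the three proofs of Theorem~\ref{th:main}.}\label{tab}
\end{table}

Our proof is an energy estimate, as is that of \cite{LDCF}, and we claim no new analytic principle. The completed square does the work of their Cauchy--Schwarz and Young steps, and their parameter corresponds to $\alpha=a/(C_js)$. The gain comes from writing the radius as \eqref{eq:r} first. The estimate then involves no choice and no case distinction, and the sign of $\lambda_j$ survives only in the three substitutions of Lemma~\ref{lem:taylor}.

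\section{Final remarks}\label{sec:fr}

Under the domain condition (H2), the error bound of \cite{LDCF} reduces to Taylor's formula and one completed square. In control synthesis, (H2) follows from the inclusions of balls that the method already checks, and the convexity of the radius is automatic. Given valid constants $L_j$, $C_j$ and $\lambda_j$, these inclusions are therefore all that has to be verified. We have run no synthesis experiments, and the effect of tuning $a$ on the number of balls remains to be measured.

\end{document}
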